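\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\bdelta{{\boldsymbol{\delta}}}
\def\bbeta{{\boldsymbol{\beta}}}
\newcommand{\cdag}{\texttt{cDAG}\xspace}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{How Shallow can a Compositional Function be Made?\\
Tight Bounds on the Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Ram, Klinger and Gray, a sequence model applies a Lipschitz
span processor along a computation DAG. Their bounds on the error caused by the
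wrong DAG keep the latent space fixed. We determine how much latent dimension
removes this error when the model has to be shallow. Consider a function of $L$
tokens, composed along a fixed binary tree in a $d$-dimensional normed space,
with bounded locus of influence. At fixed accuracy, a tree of depth $M$ can
approximate it with dimension $(L/M)^{d/(d+1)}$, up to logarithmic factors. We
construct functions for which no approximator of polynomial sensitivity does
better. For recurrent compositions the tight exponent is $1-1/d$, and it drops
to $1/3$ in the Euclidean plane. The lower bounds are unconditional, and extend
to convolution with pooling. They also show that moving a recurrent function to
a balanced tree of the same dimension can raise its sensitivity from $1$ to a
stretched exponential in $L$.
\end{abstract}

\section{Introduction}

Sequence models differ in the order in which they combine their tokens. Ram,
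Klinger and Gray~\cite{ram} record this order in a computation DAG, or \cdag,
and measure its complexity by the \emph{locus of influence} (LoI) of the tokens.
For a $c$-Lipschitz span processor and $L$ tokens, the largest LoI $\bdelta$ is
$c^{L-1}$ for a recurrence and $c^{\lceil\log_2L\rceil}$ for a balanced tree.
Shallow {\cdag}s therefore look preferable, and they can be evaluated in
parallel. However, a model pays for a \cdag that differs from that of its
target. For input-dependent targets and input-agnostic models, Theorem~1
of~\cite{ram} places the error between constant multiples of $\bdelta$ and of
$\bdelta/\bbeta$, where $\bbeta$ is the largest relative LoI.

That theorem gives the model the latent space of the target. Some such
restriction is needed, since a model wide enough to copy its input can compute
anything on any tree. We ask how far a lower bound for the wrong \cdag can be
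pushed: \emph{up to what latent dimension does the error persist?} For
input-dependent targets, a short argument shows that it persists almost until
the model can copy its input. For a target with a fixed but deep \cdag, the
answer is a fractional power of $L$.

\paragraph{Contributions.}
Let $d$ be the latent dimension of the target, let $M$ be the depth allowed to
the model, and put $S=L/M$. Up to logarithmic factors, we show the following.
\begin{itemize}
\item Dimension $\min\{S,(\bdelta S/\eps)^{d/(d+1)}\}$ suffices to approximate
any tree composition within $\eps$. An explicit example shows that the
dependence on $L$, $M$, $\bdelta$ and $\eps$ is optimal.
\item For recurrent targets, with $\bdelta$ and $\eps$ fixed, the optimal
dimension is $S^{1-1/d}$. For $d\ge2$ a Euclidean norm makes it polynomially
smaller, and in the plane it is $S^{1/3}$.
\item The lower bounds hold for targets with $\bdelta=1$ and $\bbeta=1/L$, and
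against models that choose their own encoder and their own order of the tokens.
A variant covers models with overlapping spans.
\end{itemize}

\section{Related Work}

Spira~\cite{spira} and Brent~\cite{brent} reduced Boolean and arithmetic
formulas to logarithmic depth, and Ladner and Fischer~\cite{ladner} did the same
for finite automata. Liu \emph{et al.}~\cite{liu} carried the latter
construction over to transformers. For multilinear maps, a chain can be turned
into a balanced tree by squaring the dimension~\cite{grasedyck}. In all these
cases, a piece of the computation acts on the state by a map with a short exact
description. A general Lipschitz map has no such description.
Nievergelt~\cite{nievergelt} proposed to tabulate it approximately, by running
each time interval of a differential equation from many initial values. Our
upper bounds build on these ideas.

Yau \emph{et al.}~\cite{yau} study sequence models that apply a general
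aggregator along a balanced tree. Gonzalez \emph{et al.}~\cite{gonzalez} show
that Newton iterations parallelize recurrences with a negative Lyapunov
exponent, and are badly conditioned when the exponent is positive. Our main case
$c=1$ lies at the boundary between these regimes. Earlier obstructions to
parallelizing nonlinear recurrences concern exact rational
arithmetic~\cite{kung} or rest on conjectures in complexity
theory~\cite{merrill}. Communication arguments give width lower bounds for
recurrent networks and for restricted
transformers~\cite{bhattamishra,sanford}. We know of no earlier sublinear upper
bound, or polynomial lower bound, for the problem studied here.

Our lower bounds count subfunctions, following Nechiporuk~\cite{nechiporuk}. The
new ingredient is a way to carry out large table lookups in a fixed dimension
with maps that never increase a distance. Our recurrent upper bound is a
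mergeable summary in the spirit of~\cite{agarwal}. Merging two summaries through
inputs consistent with them is an idea of Feldman \emph{et al.}~\cite{feldman}.
The square-root spacing in the Euclidean case is the one that Dudley~\cite{dudley}
used to approximate convex bodies.

\section{Defining the Cost of a Shallow \cdag}\label{sec:defs}

Inputs are sequences $X\in\mathcal I^L$ over a finite dictionary $\mathcal I$,
with $L\ge2$, and $[n]=\{1,\dots,n\}$. As in~\cite{ram}, edges run from parents
to children, so the tokens sit at the sources. We start from their
cleanly-separable case: in-degree two, out-degree one and a single sink.

\begin{definition}\label{def:tree}
A \emph{tree composition} $f$ of dimension $d$ has as its latent space $\HH$ the
closed unit ball of a norm on $\RR^d$, and consists of:
\begin{itemize}
\item a token encoder $e:\mathcal I\times[L]\to\HH$;
\item an input-agnostic binary tree $D$ with one source for each position, in
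any order;
\item a span processor $g:\HH^2\to\HH$ that is $c$-Lipschitz in each argument,
where $c\ge1$;
\item a $\gamma$-Lipschitz read-out $h:\HH\to\RR$.
\end{itemize}
Source $i$ has the value $e(X_i,i)$, every other node applies $g$ to the values
of its two parents, and $f(X)$ is $h$ of the value at the sink. The composition
is \emph{recurrent} if its values are $s_1=e(X_1,1)$ and
$s_t=g(s_{t-1},e(X_t,t))$.
\end{definition}

The LoI of a source is $\delta_i=\sum_Pc^{|P|}$, summed over its paths $P$ to a
sink, and its relative LoI is $\delta_i/\sum_j\delta_j$. In a tree we write
$\delta_v=c^{\ell}$ for any node $v$ at distance $\ell$ from the sink. The
\emph{depth} is the largest such distance. A \emph{target} is a tree composition
of dimension $d$ with $\gamma=1$ and all $\delta_i\le\bdelta$. Hats mark the
parameters of the approximating model. We call $\hat\gamma\hat\bdelta$ its
\emph{sensitivity}, since this is the bound of~\cite{ram} on the effect of one
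token.

\begin{definition}\label{def:cap}
A model $\hat f$ is an \emph{$\eps$-approximation} of $f$ if
$|\hat f(X)-f(X)|\le\eps$ for all $X\in\mathcal I^L$. If it has dimension
$w\ge1$, its \emph{capacity} is
\[
B=w\log_2\bigl(2+4L\hat\gamma\hat\bdelta/\eps\bigr)\ \ge 1 .
\]
\end{definition}

The logarithm accounts for the bits that a very sensitive model can pack into
one coordinate. For sensitivity polynomial in $L/\eps$, capacity and dimension
agree up to a logarithmic factor. One model has to serve all inputs here,
whereas Theorem~1 of~\cite{ram} maximizes over the input outside the
minimization over models.

Throughout, $M\le L$ is a positive integer, and
\[
S=L/M,\qquad R=\bdelta/\eps,\qquad \lambda=\log_2(LR),\qquad
0<\eps\le\eps_d:=1/(2400d).
\]
The constants $C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on
$d$ unless we say otherwise. A tilde hides powers of $\lambda$. A map is
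\emph{nonexpansive} if it is $1$-Lipschitz.

\begin{example}\label{ex:base}
Take a recurrent target with $c=1$. A model can pack the tokens into chunks of
length $O(S)$ and absorb one chunk per step, which costs dimension
$\tilde O(S)$. It can also round the states to precision $\eps/L$ and compose
transition tables, but a table has about $(L/\eps)^d$ entries. At logarithmic
depth, neither method beats copying the input.
\end{example}

\begin{example}\label{ex:line}
A nonexpansive recurrence on a line can look up a bit. Start the state at one of
the addresses $0,3,6,\dots$. Step $j=0,1,\dots$ reads a bit $b_j$, fixes all
points from $3j+2$ onwards, and maps
\[
3j-2\mapsto3j+1,\qquad 3j-1\mapsto3j+2,\qquad 3j\mapsto3j+1+b_j .
\]
No distance grows. The state waits until the sweep reaches its address, and then
travels in one of two adjacent slots according to the bit read at that moment.
After rescaling by $\rho$, a unit interval holds about $1/\rho$ addresses, and
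the answer has amplitude $\rho$.
\end{example}

\section{Existing Models at Reduced Depth}

We give condensed statements here. The detailed versions and all proofs are in
the appendices.

\subsection{Tree Composition}

\begin{theorem}[condensed]\label{thm:tree}
Let $M\ge21\log_2L$ and $W=\min\{S,(\bdelta S/\eps)^{d/(d+1)}\}$.
\begin{itemize}
\item[(a)] Every target has an $\eps$-approximation that is a tree composition
of depth at most $M$, sensitivity at most $2$ and dimension $\tilde O(W)$.
\item[(b)] There is a target on $[-1,1]^d$ with the maximum norm such that every
tree composition of depth at most $M$ that $\eps$-approximates it has capacity
$\tilde\Omega(W)$.
\end{itemize}
\end{theorem}

The hard target adds up the outputs of $N$ separate recurrences. Each performs a
$d$-dimensional version of Example~\ref{ex:line}. For fixed $\bdelta$ and
$\eps$, the amplitude is about $1/N$, which leaves room for $n\approx N^d$
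addresses. We show that a model of depth $M$ has to transmit whole tables once
each recurrence is longer than about $nM$. The length constraint $NnM\approx L$
then gives $n\approx S^{d/(d+1)}$.

When the second term in $W$ is the smaller one, solving $w=W$ for the error
gives $\eps=L\bdelta/(Mw^{1+1/d})$. At $\bbeta=1/L$, the numerator is the
quantity $\bdelta/\bbeta$ of~\cite{ram}. The denominator shows how much depth
and dimension reduce it.

\subsection{Recurrent Composition}

A recurrence is the deepest tree, yet it is easier to make shallow than the tree
above.

\begin{theorem}[condensed]\label{thm:rec}
Let $M\ge21\log_2L$, and regard $\bdelta$ and $\eps$ as constants.
\begin{itemize}
\item[(a)] Every recurrent target has an $\eps$-approximation that is a tree
composition of depth at most $M$, sensitivity at most $2$ and dimension
$\tilde O(S^{1-1/d})$. For the Euclidean norm, $\tilde O(S^{(d-1)/(d+1)})$
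suffices.
\item[(b)] For $d\ge2$, there is a recurrent target with $c=1$ for which tree
compositions of depth at most $M$ need capacity $\Omega(S^{1-1/d})$. There is a
Euclidean one for which they need $\Omega(S^{d/(d+4)})$.
\end{itemize}
\end{theorem}

For $d=1$, polylogarithmic dimension is thus enough for recurrences, while
general trees need $\sqrt S$. The saving has a geometric cause. Once the true
state and the simulated state are noticeably apart, the segment between them
crosses one of a few fixed hyperplanes. Accurate tables on these hyperplanes
keep the gap from growing quickly.

Theorem~\ref{thm:rec} also limits what a comparison of architectures by LoI can
say about a given function.

\begin{corollary}\label{cor:loi}
Fix $d\ge2$, $w$ and $\eps$, and let $L\to\infty$. There are recurrent targets
with $\bdelta=1$ and $\bbeta=1/L$ such that every $\eps$-approximation on a
balanced binary tree of dimension $w$ has
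$\log(\hat\gamma\hat\bdelta)=\Omega\bigl((L/\log L)^{1-1/d}/w\bigr)$.
\end{corollary}

\subsection{Convolution and Overlapping Spans}

Now let the model be any compositional function of~\cite{ram} with an
input-agnostic \cdag. Its nodes may have several children, and $\hat g$ and
$\hat h$ may take several arguments, with Lipschitz constants $\hat c\ge1$ and
$\hat\gamma$ in each. Definition~\ref{def:cap} applies unchanged.

\begin{proposition}\label{prop:dag}
There is a target with $c=1$ with the following property. Suppose that an
$\eps$-approximation has in-degree at most $k$ and at most $k$ sinks, and that
at most $\nu$ nodes can be reached from any one source, counting that source.
Then $k\nu B=\Omega(L^{d/(d+1)})$. For $d\ge2$ there is also a recurrent target
that forces $k\nu B=\Omega(L^{1-1/d})$.
\end{proposition}

Convolution followed by pooling, with bounded windows and a bounded number of
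sinks, has $k=O(1)$ and $\nu=O(\log L)$. It therefore needs the same capacity as
a tree of logarithmic depth, up to logarithmic factors. The proposition says
nothing about dense attention, where $k=L$.

\subsection{Discussion}

For comparison, we return to the input-dependent targets of~\cite{ram}. Here the
latent dimension of the target is of no help.

\begin{proposition}\label{prop:dep}
If the tree of the target may depend on the input, there is a target with
$d=c=1$ and $|\mathcal I|=L+1$ for which input-agnostic tree compositions of
depth at most $M$ need capacity $\Omega(S)$.
\end{proposition}

\begin{table}[t]
\caption{Bounds on the exponent $\theta$ for which the worst target needs
capacity $S^{\theta}$, at fixed $\bdelta$ and $\eps$.
$\dag$: At logarithmic depth and for a dictionary of polynomial size, by copying
the input.}
\label{tab:sum}
\centering
\begin{tabular}{llccl}
\toprule
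Target \cdag & Norm & Lower bound & Upper bound & Tight for\\
\midrule
Recurrent & worst case & $1-1/d$ & $1-1/d$ & all $d$\\
Recurrent & Euclidean, $d\ge2$ & $d/(d+4)$ & $(d-1)/(d+1)$ & $d=2$\\
\midrule
Fixed tree & worst case & $d/(d+1)$ & $d/(d+1)$ & all $d$\\
Fixed tree & Euclidean & $(d+1)/(d+3)$ & $d/(d+1)$ & $d=1$\\
\midrule
Input-dependent tree & any & $1$ & $1^{\dag}$ & all $d$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:sum} collects the exponents. Every lower bound in it is attained
by a target with $\bdelta=1$ and $\bbeta=1/L$, so these two parameters do not
determine the cost of changing the \cdag.

The results concern representation and worst-case inputs. We do not bound the
cost of computing or learning $\hat g$. The hard span processors are Lipschitz
but not smooth, and they depend on $L$ and $M$. Their dictionaries have $O(L)$
tokens, and their encoders ignore position.

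\section{Conclusion}

We determined, up to logarithmic factors, the latent dimension that a shallow
tree needs in order to stand in for a deep tree or for a recurrence. A
dimension sublinear in the length always suffices, but the exponent tends to one
as the dimension of the target grows. We have not closed the Euclidean gaps in
Table~\ref{tab:sum}, which begin at $d=3$ for recurrences and at $d=2$ for
general trees.

\begin{thebibliography}{99}\small
\bibitem{agarwal} P.~Agarwal, G.~Cormode, Z.~Huang, J.~Phillips, Z.~Wei and
K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.} 38, 2013.
\bibitem{bhattamishra} S.~Bhattamishra, M.~Hahn, P.~Blunsom and V.~Kanade.
Separations in the representational capabilities of transformers and recurrent
architectures. arXiv:2406.09347, 2024.
\bibitem{brent} R.~Brent. The parallel evaluation of general arithmetic
expressions. \emph{J. ACM} 21, 1974.
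\bibitem{dudley} R.~Dudley. Metric entropy of some classes of sets with
differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{feldman} J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein and
Z.~Svitkina. On distributing symmetric streaming computations.
\emph{ACM Trans. Algorithms} 6, 2010.
\bibitem{gonzalez} X.~Gonzalez, L.~Kozachkov, D.~Zoltowski, K.~Clarkson and
S.~Linderman. Predictability enables parallelization of nonlinear state space
models. arXiv:2508.16817, 2025.
\bibitem{grasedyck} L.~Grasedyck and W.~Hackbusch. An introduction to
hierarchical ($\mathcal H$-) rank and TT-rank of tensors with examples.
\emph{Comput. Methods Appl. Math.} 11, 2011.
\bibitem{kung} H.~T. Kung. New algorithms and lower bounds for the parallel
evaluation of certain rational expressions and recurrences. \emph{J. ACM} 23,
1976.
\bibitem{ladner} R.~Ladner and M.~Fischer. Parallel prefix computation.
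\emph{J. ACM} 27, 1980.
\bibitem{liu} B.~Liu, J.~Ash, S.~Goel, A.~Krishnamurthy and C.~Zhang.
Transformers learn shortcuts to automata. \emph{ICLR}, 2023.
\bibitem{mcshane} E.~McShane. Extension of range of functions.
\emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{merrill} W.~Merrill, H.~Jiang, Y.~Li, A.~Lin and A.~Sabharwal. Why are
linear RNNs more parallelizable? arXiv:2603.03612, 2026.
\bibitem{nechiporuk} E.~Nechiporuk. A Boolean function.
\emph{Soviet Math. Dokl.} 7, 1966.
\bibitem{nievergelt} J.~Nievergelt. Parallel methods for integrating ordinary
differential equations. \emph{Comm. ACM} 7, 1964.
\bibitem{ram} P.~Ram, T.~Klinger and A.~Gray. What makes models compositional?
A theoretical view: with supplement. arXiv, May 2024.
\bibitem{sanford} C.~Sanford, D.~Hsu and M.~Telgarsky. Transformers, parallel
computation, and logarithmic depth. arXiv:2402.09268, 2024.
\bibitem{spira} P.~Spira. On time-hardware complexity tradeoffs for Boolean
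functions. \emph{Proc. 4th Hawaii Int. Conf. on System Sciences}, 1971.
\bibitem{yau} M.~Yau, S.~Gupta, V.~Engelmayer, K.~Irie, J.~Andreas and
S.~Jegelka. Sequential-parallel duality in prefix-scannable models.
arXiv:2506.10918, 2025.
\end{thebibliography}

\appendix

\section{Technical Details for \S\ref{sec:defs}}

This appendix relates capacity to message length in both directions, and then
extends Example~\ref{ex:line} to higher dimensions. We say that $u$ is
\emph{below} $v$ if there is a path from $u$ to $v$, possibly of length zero. We
use the standard volume bound: the unit ball of a norm on $\RR^w$ contains an
$r$-net of at most $(1+2/r)^w$ points.

\subsection{From messages to latent vectors}

A \emph{tree protocol} is a binary tree with one source for each position. A
source holds a message that depends on its token. Every other node holds an
arbitrary function of the messages of its parents. The output is a function of
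the message at the sink.

\begin{lemma}\label{lem:protocol}
Suppose that a tree protocol has $\ell$-bit messages and outputs in an interval
of length $2$. Then its output is computed by a tree composition on the same
tree, with $\hat c=1$, $\hat\gamma=2$ and dimension
$w=\ell+\lceil\log_2 2L\rceil$.
\end{lemma}

\begin{proof}
Encode each pair (node, message) as a point of $\{0,1\}^w$, and use the maximum
norm. The protocol defines $\hat e$. It also defines $\hat g$ on a subset of
$\{0,1\}^{2w}$, and $\hat h$ on a subset of $\{0,1\}^w$. Distinct binary vectors
are at distance $1$, so these partial maps are $1$-Lipschitz and $2$-Lipschitz.
A real Lipschitz function on a subset of a metric space extends to the whole
space with the same constant~\cite{mcshane}. Extend $\hat h$ and each coordinate
of $\hat g$, and clip the latter to $[-1,1]$.
\end{proof}

\subsection{Sums of lookups need large capacity}

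\begin{definition}\label{def:layout}
A function $f$ on $\mathcal I^L$ has an \emph{$(N,n,T,\alpha,\mu)$-layout} if
there are disjoint sets of positions $A,P_1,\dots,P_N$, with
$1\le|A|\le\alpha N$ and $|P_j|=T\ge n$, and weights $\mu_j\ge\mu$, such that
the following holds. For every choice of $n$-element sets $I_j\subseteq P_j$
there are inputs $X(b,a)$, indexed by $b\in\{0,1\}^{N\times n}$ and
$a\in[n]^N$, for which
\begin{itemize}
\item the tokens in $A$ depend only on $a$, the tokens in $I_j$ depend only on
the row $b_j$, and all other tokens are fixed;
\item $f(X(b,a))=\sum_{j}\mu_j\,b_{j,a_j}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cut}
Let $f$ have an $(N,n,T,\alpha,\mu)$-layout with $n\ge8$, $\alpha\ge1$ and
$N\mu\ge12\eps$. Let $\hat f$ be an $\eps$-approximation of capacity $B$.
\begin{itemize}
\item[(i)] If $\hat f$ is a tree composition of depth at most $M$ and
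$T\ge3\alpha Mn$, then $B\ge n/32$.
\item[(ii)] If $\hat f$ is as in Proposition~\ref{prop:dag}, then
$k\nu B\ge n/(16\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a node of the model \emph{free} if no position of $A$ is below it.

(i) We first find a few free subtrees that hold many tables. At most
$\alpha NM$ internal nodes are not free, and each of them has at most one free
parent. So there are at most $\alpha NM$ maximal free subtrees, and they
partition the positions outside $A$.

Select such subtrees one at a time. Let $t_j$ count the positions of $P_j$
covered so far, and call $j$ \emph{full} if $t_j\ge n$. While fewer than $N/2$
indices are full, the other sets $P_j$ have at least
$(N/2)(T-n)\ge\alpha NMn$ uncovered positions. Some unselected subtree contains
at least $n$ of these, and we select it. This either creates a full index or
increases $\sum_j\min\{t_j,n\}$ by at least $n$. Each event can happen at most
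$N$ times. We therefore stop with a set $U$ of at most $2N$ selected roots and a
set $\mathcal J$ of at least $N/2$ full indices.

For $j\in\mathcal J$, choose $I_j$ among the covered positions, and let $b_j$
range over the $Q=\binom n{\lfloor n/2\rfloor}\ge2^{n/2}$ rows with
$\lfloor n/2\rfloor$ ones. For $j\notin\mathcal J$, choose any $I_j$ and fix
$b_j=0$. The values at $U$ now depend only on $b$, and the tokens outside the
selected subtrees depend only on $a$.

Round the values at $U$ to an $r$-net, where
$r=\eps/(2L\hat\gamma\hat\bdelta)$. This divides the matrices $b$ into at most
$2^{|U|B}$ classes. If $b$ and $b'$ are in the same class, then, as $|U|\le L$,
\begin{equation}\label{eq:close}
|\hat f(X(b,a))-\hat f(X(b',a))|\le 2rL\hat\gamma\hat\bdelta=\eps
\qquad\text{for all }a .
\end{equation}
Rows with equally many ones are incomparable when they differ. So for each $j$
with $b_j\ne b_j'$ we can choose $a_j$ with $b_{j,a_j}=1$ and $b'_{j,a_j}=0$.
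The two values of $f$ differ by at most $3\eps$. Hence $b$ and $b'$ differ in at
most $3\eps/\mu\le N/4\le|\mathcal J|/2$ rows, and a class has at most
$2^{|\mathcal J|}Q^{|\mathcal J|/2}$ members. There are $Q^{|\mathcal J|}$
matrices, so
\begin{equation}\label{eq:count}
|U|\,B\ \ge\ |\mathcal J|\bigl(\tfrac12\log_2Q-1\bigr)\ \ge\ |\mathcal J|\,n/8 .
\end{equation}
This gives $B\ge n/32$.

(ii) Take $\mathcal J=[N]$ and any sets $I_j$. Let $U$ consist of the free nodes
that are sinks or have a child that is not free. Then
$|U|\le k+k\alpha N\nu\le2k\alpha N\nu$. The values at $U$ depend only on $b$,
and together with $a$ they determine the output. Moving each of them by at most
$2r$ moves the output by at most $2r\hat\gamma\sum_P\hat c^{|P|}$, where $P$
runs over the paths from $U$ to a sink whose only free node is the first. Extend
each such path backwards to a source. Different paths have different extensions,
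because $P$ starts at the last free node of its extension. As $\hat c\ge1$, the
sum is at most $L\hat\bdelta$. Thus \eqref{eq:close} and \eqref{eq:count} hold
again, and the claim follows.
\end{proof}

\subsection{Lookups by nonexpansive maps}

\begin{lemma}\label{lem:table}
Let $E=\RR^{d'}$, with $d'\ge1$. Put $\sigma=d'$ if $E$ has the maximum norm,
and $\sigma=(d'+1)/2$ if it has the Euclidean norm. There is
$C_0=C_0(d')\ge100^{\sigma}$ such that, whenever $\kappa,\rho>0$ and
$1\le n\le(\kappa/\rho)^\sigma/C_0$, there exist points $z_1,\dots,z_n$,
nonexpansive maps $\Psi_{i,0},\Psi_{i,1}:E\to E$ for $i\in[n]$, and a
$1$-Lipschitz $\varphi:E\to\RR$ with
\[
\varphi\bigl(\Psi_{n,b_n}\circ\dots\circ\Psi_{1,b_1}(z_i)\bigr)=\rho\,b_i
\qquad\text{for all }b\in\{0,1\}^n,\ i\in[n].
\]
No map moves a point by more than $3\rho$, and all points of these trajectories
have norm at most $\kappa$.
\end{lemma}

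\begin{proof}
Rescale so that $\rho=1$. Then $\kappa\ge100$. For $b\in\{0,1\}$, define
\[
\psi_b(t)=t+3\ \ (t\le-1),\qquad \psi_b(0)=1+b,\qquad \psi_b(t)=t\ \ (t\ge2),
\]
and interpolate linearly in between. This function is $1$-Lipschitz, satisfies
$0\le\psi_b(t)-t\le3$, and is at most $2$ for $t\le2$.

In each norm we will define a family of \emph{tracks} and a $1$-Lipschitz
\emph{height} function. Put $K=\lfloor\kappa/12\rfloor$. Every track has one
address in each layer $j=0,\dots,K-1$, at height $3j$. For each address and each
bit $b$, we construct a map such that:
\begin{itemize}
\item[(P1)] on the track of that address, it sends height $3j+t$ to height
$3j+\psi_b(t)$;
\item[(P2)] on every other track, it fixes the points of height at least $3j-2$.
\end{itemize}

\emph{Maximum norm.} Write points as $(s,v)\in\RR\times\RR^{d'-1}$, with height
$s$. The tracks are the lines $v=v_0$ with
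$v_0\in\{0,4,\dots,4(K-1)\}^{d'-1}$, so there are $K^{d'}$ addresses. The map is
\[
(3j+t,\ v)\ \mapsto\
\bigl(3j+\max\{t,\ \min\{\psi_b(t),\ 2-\|v-v_0\|_\infty\}\},\ v\bigr).
\]
Each coordinate is $1$-Lipschitz, so the map is nonexpansive. It moves points by
at most $3$. At $v=v_0$ the maximum equals $\psi_b(t)$, which is (P1). If
$\|v-v_0\|_\infty\ge4$ and $t\ge-2$, it equals $t$, which is (P2).

\emph{Euclidean norm.} The height of $x$ is $\kappa-\|x\|$. The tracks are the
rays through a maximal set of unit vectors at mutual distance at least
$4/\sqrt\kappa$. There are $\Omega(\kappa^{(d'-1)/2})$ of them, and hence
$\Omega(\kappa^{(d'+1)/2})$ addresses. Distinct directions have inner product at
most $1-8/\kappa$. Put $r_j=\kappa-3j\ge3\kappa/4$. For the direction $\theta$,
the map is
\[
x\ \mapsto\ x-(\psi_b(t)-t)\,\theta,\qquad t=r_j-\langle x,\theta\rangle .
\]
It changes the coordinate along $\theta$ from $r_j-t$ to $r_j-\psi_b(t)$, and
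keeps the orthogonal component. So it is nonexpansive, moves points by at most
$3$, and satisfies (P1). A point of height at least $3j-2$ on another track has
$\langle x,\theta\rangle\le(r_j+2)(1-8/\kappa)\le r_j-2$. Thus $t\ge2$, which
gives (P2).

\emph{The sweep.} Order the addresses by layer, and apply their maps in this
order. Consider a point that starts at an address in layer $j$. All earlier maps
fix it, by (P2) or because $t\ge3$. Its own map, with bit $b$, takes it to
height $3j+1+b=3(j+1)-2+b$. From then on, by (P2), only the maps of its own
track move it. Each of them raises it by $3$, because $t\in\{-2,-1\}$. It ends
at height $3K-2+b$, so we let $\varphi$ be the height minus $3K-2$. Heights stay
in $[0,3K]$, so norms stay at most $\kappa$.

For large $C_0$ there are at least $n$ addresses. We keep the last $n$ of them
with their maps. This is valid because the discarded maps fix these addresses.
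\end{proof}

\subsection{Realizing the maps with one span processor}

We use three norms on $\RR^d$: the maximum norm, the Euclidean norm, and, for
$d\ge2$, the \emph{mixed norm} $\max_{i<d}|x_i|+|x_d|$. From now on,
\[
\kappa=1/(100d)=24\eps_d,\qquad \mathcal K=[-\kappa,\kappa]^d,
\]
and $\mathbf e_1$ is the first basis vector. In all three norms, $\mathcal K$
lies in $\HH$ and has diameter at most $1/50$, and coordinatewise clipping
$\pi:\RR^d\to\mathcal K$ is nonexpansive.

\begin{lemma}\label{lem:glue}
Let $G_1,G_2:\RR^d\to\RR^d$ be $c$-Lipschitz. Let $\rho\le\kappa$, and let
$\Psi_1,\dots,\Psi_V$ be nonexpansive maps of $\RR^d$ that move no point by more
than $3\rho$, where $V\le2(\kappa/\rho)^d$. There is $g:\HH^2\to\mathcal K$,
$c$-Lipschitz in each argument, such that
$g(x,t\mathbf e_1)=\pi(x+t\mathbf e_1)$ for $|t|\le\kappa$, and each of the maps
$\pi\circ G_i$ and $\pi\circ\Psi_i$ equals $g(\cdot,y)$ for some $y\in\HH$.
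\end{lemma}

\begin{proof}
Define
\[
\Gamma(x,t)=\pi(x+t\mathbf e_1)\ \ (t\le\kappa),\qquad
\Gamma(x,\tfrac i{10})=\pi(G_i(x))\ \ (i=1,2),\qquad
\Gamma(x,t)=\pi(x)\ \ (t\ge\tfrac3{10}),
\]
and interpolate linearly in $t$. The gaps are longer than the diameter of
$\mathcal K$, so $\Gamma$ is $1$-Lipschitz in $t$. By comparing volumes, the
ball of radius $1/5$ about $\frac7{10}\mathbf e_1$ contains at least
$(35\rho)^{-d}\ge V$ points $y^{(i)}$ at mutual distance at least $7\rho$. The
balls of radius $3\rho$ about these points are disjoint, and lie in
$\HH\cap\{y_1\ge3/10\}$. Put
\[
g(x,y)=\Gamma(x,y_1)+\sum_{i\le V}
\max\Bigl\{0,\,1-\frac{\|y-y^{(i)}\|}{3\rho}\Bigr\}
\bigl(\pi(\Psi_i(x))-\pi(x)\bigr).
\]
For fixed $y$, this is a convex combination of $c$-Lipschitz maps into
$\mathcal K$. For fixed $x$, it is $1$-Lipschitz on each small ball, and also on
the complement of their interiors. Cutting a segment where it enters and leaves
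the balls shows that it is $1$-Lipschitz on $\HH$. The required identities hold
at $t\mathbf e_1$, $\frac i{10}\mathbf e_1$ and $y^{(i)}$.
\end{proof}

In the targets built from this lemma, the dictionary is the finite set of points
of $\HH$ that we use, and $e(y,i)=y$. The token $0$ leaves any state in
$\mathcal K$ unchanged.

\section{Technical Details for Theorem~\ref{thm:tree}}

\begin{theorem}\label{thm:treefull}
Put $W_\sigma=\min\{S,(RS)^{\sigma/(\sigma+1)}\}$.
\begin{itemize}
\item[(a)] If $M\ge21\log_2L$, every target has an $\eps$-approximation that is
a tree composition of depth at most $M$, with $\hat c=1$, $\hat\gamma=2$ and
dimension at most $C\lambda^3W_d$.
\item[(b)] Let $\sigma=d$ for the maximum norm, and $\sigma=(d+1)/2$ for the
Euclidean norm. For all $\bdelta\ge1$ and $1\le M\le L$, there is a target in
that norm such that every tree composition of depth at most $M$ that
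$\eps$-approximates it has capacity at least $W_\sigma/(C\log_2(2\bdelta))$.
\end{itemize}
\end{theorem}

\subsection{Proof of the upper bound}\label{sec:treeup}

\paragraph{Clusters.}
For a node $v$ of the target tree, the \emph{term} $\langle v\rangle$ consists
of the positions below $v$. Its value is the value at $v$. For $u$ strictly
below $v$, the \emph{context} $\langle u,v\rangle$ consists of the positions
below $v$ but not below $u$. Its value is the map $\HH\to\HH$ that takes a value
placed at $u$ to the resulting value at $v$. This map is
$(\delta_u/\delta_v)$-Lipschitz. The context is \emph{elementary} if $u$ is a
parent of $v$. It then has the same positions as the term of the other parent,
and the value of that term determines it. Terms and contexts are
\emph{clusters} with top $v$. We write $|\mathcal C|$ for the number of
positions of a cluster and $F_{\mathcal C}$ for its value.

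We split the whole tree recursively into clusters, in the manner of Spira and
Brent.
\begin{itemize}
\item For a term $\langle v\rangle$ of size $s\ge2$, walk from $v$ to the larger
parent until reaching a node $u$ with at most $2s/3$ positions below it. There
are more than $s/3$ such positions. Split into $\langle u\rangle$ and
$\langle u,v\rangle$.
\item An elementary context is split as its term is.
\item Any other context, of size $s$, is a composition of elementary ones. One
of these has at most $s/2$ positions on either side of it. Separate it from the
two sides by at most two splits.
\end{itemize}
Within three splits, the size falls to at most $2s/3$. So this binary hierarchy
has depth at most $J=\lceil6\log_2L\rceil\le M/3$. Clusters at the same depth
are disjoint. Hence, for $t\ge1$,
\begin{equation}\label{eq:few}
\text{a cluster of size $s$ contains at most $Js/t$ clusters of the hierarchy
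of size greater than $t$.}
\end{equation}

\paragraph{Rounding.}
Let $\tilde e$ and $\tilde g$ be $e$ and $g$ followed by rounding to a fixed
$\eta$-net of $\HH$. Let $\tilde F_{\mathcal C}$ be the value of a cluster
computed with them. A cluster involves at most $2|\mathcal C|$ roundings, and a
rounding at $u'$ moves the value at the top $v$ by at most
$\eta\delta_{u'}/\delta_v$. Thus
\begin{equation}\label{eq:round}
\delta_v\|\tilde F_{\mathcal C}-F_{\mathcal C}\|\le2|\mathcal C|\,\bdelta\eta ,
\end{equation}
where for a context the bound holds at every argument. We take $\eta=1/(6LR)$,
so that a net point has $O(\lambda)$ bits. Also put
\[
n=\max\Bigl\{3^d,\ \bigl\lceil\min\{6JS,\ (36J^2RS)^{d/(d+1)}\}\bigr\rceil\Bigr\},
\qquad T=n\Bigl\lfloor\frac M{3J}\Bigr\rfloor\ge\frac{nM}{6J}.
\]
Let $Z$ be an $r$-net of $\HH$ with $r=3n^{-1/d}$ and $|Z|\le n$. A
\emph{summary} of a term is an estimate of its value. A summary of a context is
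a table of estimates of its values on $Z$. All estimates lie in the $\eta$-net.

\paragraph{The protocol.}
\emph{Stage 1.} Call the maximal clusters of size at most $n$ in the hierarchy
\emph{small}. For each of them, gather the list of its rounded tokens. This
takes depth at most $J$.

\emph{Stage 2.} Let $\mathcal C$ be a maximal cluster of size at most $T$. We
compute the summary given by $\tilde F_{\mathcal C}$ exactly, from the lists of
its small clusters. By the splitting rules, a context that is small, or lies
above the small clusters in the hierarchy, is a composition of \emph{factors}.
Each factor is a small context, or an elementary context whose term we evaluate
recursively. In both cases one message determines the rounded map of the factor
at every argument. To evaluate a small term, read its list. To evaluate a term
split into $\langle u\rangle$ and $\langle u,v\rangle$, evaluate
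$\langle u\rangle$ and apply the factors of $\langle u,v\rangle$ one at a time.
If $\mathcal C$ is a context, apply its factors one at a time to all points of
$Z$ together.

Each small cluster is used once, so this computation is a binary tree on them.
By \eqref{eq:few} there are at most $1+JT/n\le1+M/3$ of them. The depth of this
stage is therefore at most $M/3$.

\emph{Stage 3.} Follow the hierarchy through the clusters of size greater than
$T$. To merge two summaries, round each estimate of the lower cluster to $Z$ and
look it up in the table of the upper cluster. To pass from a term to its
elementary context, apply $\tilde g$ to the estimate and each point of $Z$, in
the appropriate order. This takes depth at most $J$. Finally, apply $h$.

The total depth is at most $2J+M/3\le M$. Messages have
$O(n\lambda)=O(\lambda^3W_d)$ bits.

\paragraph{The error.}
Let $\mathcal E(\mathcal C)$ be $\delta_v$ times the largest error in the
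summary of $\mathcal C$, where $v$ is its top. Consider a merge in Stage~3 of a
lower cluster $\mathcal C_1$, with top $u$, and an upper cluster
$\mathcal C_2=\langle u,v\rangle$. The point that is looked up is within
$\mathcal E(\mathcal C_1)/\delta_u+r$ of the true value at $u$. So the merged
cluster has
\[
\mathcal E\le\mathcal E(\mathcal C_1)+\mathcal E(\mathcal C_2)+\bdelta r .
\]
By \eqref{eq:few}, there are at most $JL/T$ such merges. Each of the at most $L$
passages to an elementary context adds at most $\bdelta\eta$. Together with
\eqref{eq:round}, the $\eta$-roundings contribute at most
$3L\bdelta\eta=\eps/2$ to the final error.

If $n\ge6JS$, then $T\ge L$ and there are no merges. Otherwise
$n^{1+1/d}\ge36J^2RS$, and the merges contribute at most
\[
\bdelta rJL/T\ \le\ 18\,\bdelta J^2S\,n^{-1-1/d}\ \le\ \eps/2 .
\]
Lemma~\ref{lem:protocol} now gives part (a). \qed

\subsection{Proof of the lower bound}\label{sec:treelow}

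Let $\ell=\log_2(2\bdelta)$, let $C_1\ge5$ be a large constant, and put
\[
N=\bigl\lceil(S/R^\sigma)^{1/(\sigma+1)}\bigr\rceil,\qquad
n=\Bigl\lfloor\frac S{C_1\ell N}\Bigr\rfloor,\qquad T=3Mn,\qquad
\rho=\frac{24}{RN},\qquad c=\bdelta^{1/L}.
\]
Since $\lceil x\rceil\le2\max\{1,x\}$, we have $S/N\ge W_\sigma/2$. If $n<8$,
the claim follows from $B\ge1$, so assume $n\ge8$. The choice of $N$ also gives
$S/N\le(RN)^\sigma=(24/\rho)^\sigma$. Hence Lemma~\ref{lem:table} applies with
$d'=d$ when $C_1$ is large. Apply Lemma~\ref{lem:glue} to its $2n$ maps, with
$G_1(x)=\varphi(x)\mathbf e_1$ and $G_2(x)=cx$.

The tree begins with $N$ separate recurrences. Each reads one address position,
then $T$ positions forming $P_j$, then the token for $G_1$. Their outputs are
combined one after another by $g$. So far we have used
$L_0=N(T+2)\le5NMn\le L/\ell$ positions. The result then passes through a
recurrence over the remaining $L-L_0$ positions, which all hold the token for
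$G_2$. The read-out is $h(x)=x_1$. The depth is less than $L$, so every LoI is
at most $c^L=\bdelta$.

Given sets $I_j\subseteq P_j$, define $X(b,a)$ as follows. The $j$th address
position holds $z_{a_j}$. The $i$th position of $I_j$ holds the token for
$\Psi_{i,b_{j,i}}$. The rest of $P_j$ holds $0$. By Lemma~\ref{lem:table}, the
$j$th recurrence outputs $\rho\,b_{j,a_j}\mathbf e_1$. These outputs are added
and then amplified, so
\[
f(X(b,a))=\mu\sum_jb_{j,a_j},\qquad \mu=\rho\,c^{L-L_0}.
\]
Here $\bdelta/2\le\bdelta^{1-1/\ell}\le c^{L-L_0}\le\bdelta$, and so
$12\eps\le N\mu\le24\eps\le\kappa$. In particular, no value is clipped. Thus $f$
has an $(N,n,T,1,\mu)$-layout, and Lemma~\ref{lem:cut}(i) gives
$B\ge n/32\ge W_\sigma/(128C_1\ell)$. \qed

\section{Technical Details for Theorem~\ref{thm:rec}}

\begin{theorem}\label{thm:recfull}
\mbox{}
\begin{itemize}
\item[(a)] Let $\tau=d-1$ for an arbitrary norm, and $\tau=(d-1)/2$ for the
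Euclidean norm. If $M\ge21\log_2L$, every recurrent target has an
$\eps$-approximation that is a tree composition of depth at most $M$, with
$\hat c=1$, $\hat\gamma=2$ and dimension at most
$CR^d\lambda^{d+1}S^{\tau/(\tau+1)}$.
\item[(b)] Let $d\ge2$. Let $\tau'=d-1$ for the mixed norm, and $\tau'=d/4$ for
the Euclidean norm. For all $1\le M\le L$, there is a recurrent target in that
norm, with $c=1$, such that every tree composition of depth at most $M$ that
$\eps$-approximates it has capacity at least $S^{\tau'/(\tau'+1)}/C$.
\end{itemize}
\end{theorem}

\subsection{Proof of the upper bound}

We need a small set of points that can be visited at little extra cost on the
way between any two distant states.

\begin{lemma}\label{lem:land}
For $0<\Delta\le\zeta\le1$ there is $Z\subseteq\HH$, with
$|Z|\le C\zeta^{-d}(\zeta/\Delta)^{\tau}$, such that for all $x,y\in\HH$ some
$z\in Z$ satisfies
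\[
\|x-z\|+\|z-y\|\ \le\ \max\{\|x-y\|,\,7\zeta\}+2\Delta .
\]
\end{lemma}

\begin{proof}
By Auerbach's lemma there are linear coordinates in which
$\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. Consider the $O(1/\zeta)$ hyperplanes
$x_i\in(\zeta/d)\mathbb Z$ that meet $\HH$. Every segment of length $\zeta$ in
$\HH$ meets one of them. Put $r=\Delta$ in general, and $r=\sqrt{\zeta\Delta}$
in the Euclidean case. Let $Z$ be a union of $r$-nets of the sections of $\HH$
by these hyperplanes. It can be chosen with $O(\zeta^{-1}r^{1-d})$ points, as
required.

Every $x\in\HH$ is an endpoint of a segment of length $\zeta$ in $\HH$, so it is
within $\zeta+r\le2\zeta$ of $Z$. This settles the case $\|x-y\|<3\zeta$.

Otherwise, the middle third of the segment from $x$ to $y$ contains a point $p$
of one of the hyperplanes. Choose $z\in Z$ within $r$ of $p$. The detour costs
at most $2r$, which proves the claim for a general norm. In the Euclidean case,
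let $t$ be the component of $z-p$ in the direction from $x$ to $y$, and let
$s=\|x-p\|\ge\zeta$. Then
\[
\|x-z\|\le\sqrt{s^2+2st+r^2}\le\|x-p\|+t+\frac{r^2}{2\zeta}.
\]
The same bound holds for $y$ with $-t$ in place of $t$. Adding the two, the
detour costs at most $r^2/\zeta=\Delta$.
\end{proof}

Put
\[
N=\lceil S^{1/(\tau+1)}\rceil\le L,\qquad \zeta=\frac1{39R\log_2L},\qquad
\Delta=\zeta/N,\qquad \eta=\zeta/L .
\]
Take $Z$ from Lemma~\ref{lem:land}, and round to an $\eta$-net as in
\S\ref{sec:treeup}. A word $Y$ on an interval $I$ of positions acts on the state
by a $c^{|I|}$-Lipschitz map $F_Y$, which we regard as constant if $1\in I$. Its
\emph{signature} is the table $(\tilde F_Y(z))_{z\in Z}$.

\paragraph{Equal signatures give close outputs.}
Partition $[L]$ into at most $N$ intervals, and let $X$ and $X'$ have the same
signature on each. We claim that
\begin{equation}\label{eq:sig}
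|f(X)-f(X')|\le13\,\bdelta\zeta .
\end{equation}
Let $s_t$ and $s'_t$ be the states, and put
$\mathcal E_t=c^{L-t}\|s_t-s'_t\|$. By \eqref{eq:round}, this is at most
$4|I|\bdelta\eta$ at the end of the first interval $I$. For a later interval
$I=\{t+1,\dots,t'\}$ with words $Y,Y'$, choose $z$ for the pair $s_t,s'_t$ by
Lemma~\ref{lem:land}. Passing through $F_Y(z)$ and $F_{Y'}(z)$, and using
\eqref{eq:round} and $c^{L-t}\le\bdelta$, we get
\[
\mathcal E_{t'}
\le c^{L-t}\bigl(\|s_t-z\|+\|z-s'_t\|\bigr)+4|I|\bdelta\eta
\le\max\{\mathcal E_t,7\bdelta\zeta\}+2\bdelta\Delta+4|I|\bdelta\eta .
\]
By induction, $\mathcal E_L\le\bdelta(7\zeta+2N\Delta+4L\eta)=13\bdelta\zeta$,
which proves \eqref{eq:sig}.

\paragraph{The protocol.}
Divide $[L]$ into $N$ intervals of length at most $2L/N$. Divide each interval
into at most $\lceil M/3\rceil$ chunks of length at most $\lceil6S/N\rceil$.
Gather the rounded tokens of each chunk along a balanced tree. Compute the
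signature of each interval by applying its chunks in turn to all points of $Z$.

For every interval and every signature that occurs on it, fix a representative
word with that signature. Now merge adjacent intervals in pairs, in
$\lceil\log_2N\rceil$ rounds, carrying an unpaired interval forward. A merge
outputs the signature of the concatenation of the two representatives. The final
output is $f$ evaluated at the representative of the last signature.

Let $X^{(j)}$ be the concatenation of the representatives of the messages after
round $j$. Then $X$ and $X^{(0)}$ have equal signatures on the initial
intervals. Likewise, $X^{(j-1)}$ and $X^{(j)}$ have equal signatures on the
intervals of round $j$. By \eqref{eq:sig}, the error is at most
$13\bdelta\zeta(1+\lceil\log_2N\rceil)\le\eps$.

The depth is at most $2\lceil\log_2L\rceil+M/3\le M$. A message consists of at
most
\[
\max\{|Z|,\lceil6S/N\rceil\}=O\bigl(\zeta^{-d}S^{\tau/(\tau+1)}\bigr)
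\]
net points, each of $O(\lambda)$ bits. Lemma~\ref{lem:protocol} gives part (a).
\qed

\subsection{Proof of the lower bound}\label{sec:reclow}

Let $C_1\ge6d$ be a large constant, and put
\[
N=\lceil S^{1/(\tau'+1)}\rceil,\qquad n=\lfloor S/(C_1N)\rfloor,\qquad T=3dMn .
\]
Then $\frac12S^{\tau'/(\tau'+1)}\le S/N\le N^{\tau'}$. As before, we may assume
$n\ge8$. Write the state as $(x,s)\in\RR^{d-1}\times\RR$. The part $x$ performs
the lookups, and $s$ accumulates their answers. Set
\[
(p_1,p_2,\rho)=
\begin{cases}
(1,\ 1,\ \kappa/N)&\text{for the mixed norm},\\
(\sqrt{1-1/N},\ 1/\sqrt N,\ \kappa/\sqrt N)&\text{for the Euclidean norm}.
\end{cases}
\]
With $d'=d-1$, the quantity $(\kappa/\rho)^\sigma$ of Lemma~\ref{lem:table}
equals $N^{\tau'}$ in both cases. So that lemma applies when $C_1$ is large. Let
its maps act on $x$ and fix $s$; they remain nonexpansive. Let $G_1$ shift the
coordinates of $x$ cyclically and fix $s$, and let
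\[
G_2(x,s)=\bigl(0,\ p_1s+p_2\varphi(x)\bigr).
\]
The map $G_1$ is an isometry. The map $G_2$ is nonexpansive, by the triangle
inequality for the mixed norm and by Cauchy--Schwarz for the Euclidean norm.
Take $g$ from Lemma~\ref{lem:glue} with $c=1$, and let $h(x,s)=s$.

The input starts with the token $0$, followed by $N$ blocks. Block $j$ starts
with $x=0$ and has three parts.
\begin{itemize}
\item It loads $x=z_{a_j}$ in $d-1$ rounds. Each round adds a number to the
first coordinate, using a token $t\mathbf e_1$, and then applies $G_1$. The
positions of the tokens $t\mathbf e_1$ belong to $A$.
\item It reads $T$ positions $P_j$, filled as in \S\ref{sec:treelow}.
\item It applies $G_2$.
\end{itemize}
This uses at most $1+N(T+2d)\le6dNMn\le L$ positions, and the others hold $0$.
Since $p_2\rho=\kappa/N$, the state stays in $\mathcal K$, and
\[
f(X(b,a))=\frac\kappa N\sum_jp_1^{N-j}\,b_{j,a_j}.
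\]
We have $p_1^{N-j}\ge(1-1/N)^{(N-1)/2}\ge1/2$. Thus $f$ has an
$(N,n,T,d,\mu)$-layout with $N\mu=\kappa/2\ge12\eps$. Lemma~\ref{lem:cut}(i)
gives $B\ge n/32$, which proves part (b). \qed

\section{Technical Details for the Remaining Statements}

\begin{proof}[Proof of Corollary~\ref{cor:loi}]
Apply Theorem~\ref{thm:recfull}(b) with the mixed norm and
$M=\lceil\log_2L\rceil$. The target has $c=1$, so $\bdelta=1$ and $\bbeta=1/L$.
We obtain
$\log_2(2+4L\hat\gamma\hat\bdelta/\eps)\ge(L/M)^{1-1/d}/(Cw)$. The right side
grows faster than $\log L$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dag}]
Use the target of \S\ref{sec:treelow} with the maximum norm, $\bdelta=1$ and
$M=1$, or that of \S\ref{sec:reclow} with the mixed norm and $M=1$. If $n<8$,
then $L$ is bounded and there is nothing to prove. Otherwise their layouts have
$\alpha\le d$, and $n=\Omega(L^{d/(d+1)})$ or $n=\Omega(L^{1-1/d})$
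respectively. Apply Lemma~\ref{lem:cut}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Let $\mathcal I=\{0,\dots,L\}$, $e(x,i)=\min\{x,1\}$, $g(x,y)=x$ and $h(x)=x$.
Let $D(X)$ be a tree whose leftmost source is position $\max\{X_1,1\}$. Then $f$
returns the bit at the position named by the first token. It has a
$(1,n,L-1,1,1)$-layout with $A=\{1\}$ and $n=\lfloor(L-1)/(3M)\rfloor$. Apply
Lemma~\ref{lem:cut}(i) if $n\ge8$, and $B\ge1$ otherwise.
\end{proof}

\end{document}
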